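# Auditing a Confidential View as a Whole: Random Parity Bounds for Decomposable Releases of Linked Tables

Claude

*Autonomous unpublished manuscript*

A disclosure audit usually bounds the cells of a confidential table one at a time. Such bounds do not reveal how much of the table a snooper can reconstruct. That is measured by solution variability, the largest number of records on which two versions of the table, both consistent with the release, can differ. This article treats exactly released marginal tables that form a decomposable design. Give each category of each confidential attribute a random sign, and count the records whose signs multiply to −1. We prove that the expected width of the tight bounds on this one count is within a factor of 360 of the solution variability, whatever the numbers of tables, attributes, categories, and records. The bounds can be found by maximum matching, which yields a randomized constant-factor audit that runs in time polynomial in the size of the microdata. Decomposability cannot be dropped. For every other design, with the full table confidential, no such constant exists, and it is NP-hard to decide whether the variability is positive.

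(*Confidentiality*; *Linked Tables*; *Database Reconstruction*; *Linear Programming*; *Matching*; *Disclosure Risk*)

## 1. Introduction

An organization that publishes several views of a database needs to know what they jointly reveal about a view that it withholds. Chowdhury et al. (1999) studied this question for linked tables. Their matrix comparative assignment (MCA) method gives tight bounds on each confidential cell when two released tables share an attribute. They also showed, using grade point averages, that a linear combination of cells can be bounded more closely than the cell bounds suggest. An audit of cumulative information therefore seems to face exponentially many combinations.

Much later work concerns one prescribed cell or aggregate. Dobra and Fienberg (2000) gave formulas for cells of the full table under decomposable designs. Wald and Globerson (2017) used compact linear programs (LPs) to bound the probabilities of certain events from tree-structured marginals. For general designs, cell bounds are NP-hard to compute (De Loera and Onn 2004) and can be far from their LP relaxations (Sullivant 2005).

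A second line of work, beginning with Dinur and Nissim (2003), asks whether the data can be reconstructed as a whole. In their simulated attack on the 2010 U.S. Census, Abowd et al. (2023) measured this by *solution variability*, which they bounded by mixed integer programming. Liu et al. (2025) use integer programming to verify partial reconstructions. Solution variability is the diameter of a set of tables, so computing it means maximizing a convex function. General methods for the diameter of a convex body guarantee only a factor polynomial in the dimension (Brieden et al. 2001). We know of no earlier polynomial-time constant-factor approximation for decomposable releases.

We show that for these releases a randomly chosen aggregate of a simple form is, on average, within a constant factor as uncertain as the most uncertain aggregate. Section 2 states this theorem, and §§3 and 4 prove it. Section 5 derives the audit and shows that the variability it certifies survives pooling and, when individuals have few records, a proportionate amount of side information. Section 6 proves the converse for all other designs.

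**An Example From Health Care Management.** One doctor gives $n$ different treatments, once each, to two patients, where $n$ is even. The Patient-Doctor and Doctor-Treatment tables are public, and the Patient-Treatment table is confidential. If the patients make $n/2$ visits each, two consistent tables can disagree on all $n$ records. If they make $n-1$ visits and one visit, every consistent table is correct in all but two records. In both cases MCA reports the interval $[0,1]$ for every cell. Cell bounds alone cannot distinguish complete uncertainty from almost complete disclosure.

## 2. Solution Variability and Parity Bounds

A *database* is a nonnegative integer table $T$ over a set $V$ of categorical attributes, with $N$ records in all. A *design* is a family $V_0,\dots,V_m$ of subsets covering $V$. The projections of $T$ on these subsets are released exactly. A nonnegative table with the same projections is *consistent*. The design is *decomposable* if its members can be arranged in a tree so that those containing any given attribute form a subtree. Two linked tables, chains, and stars are examples.

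The *confidential view* $C(T)$ is the projection on an arbitrary nonempty set $S\subseteq V$. The *distance* between views $C$ and $C'$ is $\frac12\|C-C'\|_1$. For count tables, it is the number of records that must be changed to turn one into the other.

**Definition 1.** The *solution variability* $D$ is the largest distance between the views of two consistent databases. The quantity $D^*$ is defined in the same way over consistent real-valued tables.

Equivalently, $D$ is the largest width of the tight bounds on a linear combination of confidential cells with coefficients in $[0,1]$. A snooper who picks any consistent database errs by at most $D$, and no snooper can guarantee an error below $D/2$.

**Definition 2.** For each $s\in S$ and each category $a$ of $s$, draw an independent uniform sign $\sigma_s(a)\in\{-1,1\}$. Put

$$\chi(x)=\prod_{s\in S}\sigma_s(x_s),$$

and call a record $x$ *odd* if $\chi(x)=-1$. Let $w(\sigma)$ be the difference between the largest and smallest numbers of odd records in a consistent database, and let $W=\mathrm E\,w(\sigma)$. Define $w^*(\sigma)$ and $W^*$ in the same way over consistent real-valued tables.

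**Theorem 1.** *For every decomposable design, every database, and every confidential view,*

$$W\le D\le D^*\le 72\,W^*\le 360\,W.$$

The first two inequalities are immediate. The others are Propositions 1 and 3. Comparing two distant views will not prove them, since random signs can cancel a difference of size $D$ down to order $\sqrt D$.

Two properties of $\chi$ are used throughout. Reversing all signs of one attribute negates $\chi$, so $\chi$ and $-\chi$ have the same distribution. Also, the values of $\chi$ on two different confidential cells are independent and uniform.

**Records and Swaps.** Root the tree of tables at table 0. An *entry* is a released cell with positive count. A *junction* $c$ is an edge of the tree together with a value, of positive count $n_c$, of the attributes shared by its two tables. (If no attribute is shared, the edge has one junction, with $n_c=N$.) A record is *admissible* if all its projections are entries. Every consistent table is supported on admissible records. By decomposability, these records are exactly the choices of one entry per table that agree along every edge.

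Cutting an admissible record at one of its junctions leaves an upper *branch* $u$ and a lower branch $z$. Two records $(u,z)$ and $(u',z')$ through the same junction can be *swapped* to give the admissible records $(u,z')$ and $(u',z)$. A swap preserves all released tables. These are the moves studied by Dobra (2003).

Assign each confidential attribute to one table containing it. The *label* of a branch lists its values of the confidential attributes assigned to its tables. A swap is *effective* if $u,u'$ have different labels and $z,z'$ have different labels.

**Observation 1.** A swap that is not effective leaves the view unchanged. An effective swap changes the sum of $\chi$ over the two records by

$$-(\chi(u)-\chi(u'))(\chi(z)-\chi(z')),$$

where $\chi$ of a branch is the product of the signs in its label. The two factors are independent. The change is therefore $4$ with probability $1/8$, $-4$ with probability $1/8$, and zero otherwise.

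## 3. Real-Valued Tables: Linear Programming Duality

**Proposition 1.** *For a decomposable design, $D^*\le72W^*$.*

We average the dual solutions of the parity LPs to give each record a cost. We then use the cheapest records to build one array that is close to every consistent view.

**The Cost of a Record.** Let $M(\sigma)$ be the maximum of $\sum_xT(x)\chi(x)$ over consistent real-valued $T$. The number of odd records is $(N-\sum_xT(x)\chi(x))/2$, so the symmetry of $\chi$ gives $\mathrm E\,M=W^*$.

By LP duality there are prices on the entries whose sum $y_\sigma(x)$ along each admissible record satisfies $y_\sigma(x)\ge\chi(x)$, with $\sum_xT(x)y_\sigma(x)=M(\sigma)$ for every consistent $T$. Define the *cost*

$$e(x)=\mathrm E\,y_\sigma(x)=\mathrm E\,[y_\sigma(x)-\chi(x)]\ge0.$$

It is a sum of fixed contributions from the entries of $x$, and

$$\sum_xT(x)e(x)=W^*\quad\text{for every consistent }T.\tag{1}$$

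**Lemma 1.** *If $x$ and $x'$ admit an effective swap, then $e(x)+e(x')\ge1/2$.*

**Proof.** Let the swap produce $x''$ and $x'''$. Then

$$y_\sigma(x)+y_\sigma(x')=y_\sigma(x'')+y_\sigma(x''')\ge\chi(x'')+\chi(x''').$$

By Observation 1, the nonnegative slacks $y_\sigma-\chi$ at $x$ and $x'$ sum to at least 4 with probability at least $1/8$. □

**Cheapest Completions.** For each junction, fix a cheapest upper branch and a cheapest lower branch. Let $x$ be admissible, and let $P$ be a connected set of tables. Write $x^P$ for the record that has the entries of $x$ on $P$ and continues with the fixed cheapest branch across every edge leaving $P$. Write $x^t$ for $x^{\{t\}}$.

For $t\ne0$, let $\bar x^t$ consist of the two cheapest branches at the junction of $x$ between $t$ and its parent $t'$. Since $\bar x^t$ is a cheapest record through that junction,

$$e(\bar x^t)\le e(x^t)\quad\text{and}\quad e(\bar x^t)\le e(x^{t'}).\tag{2}$$

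Put $\Delta_0=e(x^0)$ and $\Delta_t=e(x^t)-e(\bar x^t)\ge0$ for $t\neq0$. Let $\delta(x)$ be the view of the single record $x$, an array with one cell equal to 1. The *top* of $P$ is its table nearest the root.

**Lemma 2.** *Let $P$ be connected with top $p$.*

(a) *We have $e(x^P)=e(x^p)+\sum_{t\in P\setminus\{p\}}\Delta_t$. In particular, $e(x)=\sum_t\Delta_t$.*

(b) *If $e(x^P)+e(\bar x^t)<1/2$ for all $t\in P\setminus\{p\}$, then*

$$\delta(x^P)=\delta(x^p)+\sum_{t\in P\setminus\{p\}}\big[\delta(x^t)-\delta(\bar x^t)\big].$$

**Proof.** Use induction on $|P|$. Choose $t\in P\setminus\{p\}$ with no child in $P$, and let $Q=P\setminus\{t\}$. Swapping $x^P$ and $\bar x^t$ at the junction above $t$ produces $x^Q$ and $x^t$. Hence $e(x^P)=e(x^Q)+\Delta_t$, which gives (a).

Under the hypothesis of (b), Lemma 1 shows that this swap is not effective. Thus $\delta(x^P)+\delta(\bar x^t)=\delta(x^Q)+\delta(x^t)$. The hypothesis passes to $Q$ because $e(x^Q)\le e(x^P)$. □

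Part (a) is the familiar min-marginal identity on a tree (Wainwright et al. 2004). Part (b) says that, for cheap records, it also holds for the confidential values themselves.

**An Estimate of the View.** Let $\theta$ be uniform on $(0,1/6)$, and define

$$Y_\theta(x)=\sum_{t:\ e(x^t)<\theta}\delta(x^t)\;-\sum_{t\ne0:\ e(\bar x^t)<\theta}\delta(\bar x^t).$$

**Lemma 3.** *For every admissible $x$, $\ \mathrm E_\theta\|Y_\theta(x)-\delta(x)\|_1\le72\,e(x)$.*

**Proof.** Call table $t$ *light* if $e(x^t)<\theta$. Call it *crossing* if it is not light and either $t=0$ or $e(\bar x^t)<\theta$. Table $t$ is crossing with probability at most $6\Delta_t$. The number $k_1$ of crossing tables therefore has $\mathrm E_\theta k_1\le6e(x)$.

Partition the light tables into connected blocks, treating children before parents. When a light table $t$ is treated, each of its light children is the top of a block. If the sum of $\Delta$ over these blocks is at most $1/6$, merge them all with $t$. Otherwise leave them as they are, start a new block $\{t\}$, and call $t$ *closing*. Different closing tables leave behind disjoint blocks, so their number $k_2$ is at most $6e(x)$.

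For each final block $P$, Lemma 2(a) gives $e(x^P)<\theta+1/6<1/3$. By (2), every light $t\ne0$ has $e(\bar x^t)<\theta<1/6$. Lemma 2(b) therefore applies to every block. With the convention $\bar x^0=x$, and with $p$ denoting the top of $P$,

$$Y_\theta(x)-\delta(x)=\sum_P\big[\delta(x^P)-\delta(\bar x^p)\big]-\sum_{t\text{ crossing}}\delta(\bar x^t).\tag{3}$$

Call a block *complete* if it contains every descendant of its top. By (2), a child of a light table is light or crossing. An incomplete block thus contains a closing table or the parent of a crossing table, so there are at most $k_1+k_2$ incomplete blocks. Let $k_3$ count the complete blocks whose term in (3) is nonzero. Then

$$\|Y_\theta(x)-\delta(x)\|_1\le3k_1+2k_2+2k_3.\tag{4}$$

To bound $k_3$, fix $\theta$ and let these blocks be $P_i$, with tops $p_i$. They do not depend on $\sigma$. None contains the root, because a complete root block has a zero term. Put

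$$g_i=y_\sigma(x^{P_i})-y_\sigma(\bar x^{p_i}).$$

Replacing the branch of $x$ on $P_i$ by the cheapest branch at its junction lowers $y_\sigma(x)$ by $g_i$. The branches are disjoint, so we may replace all those with $g_i>0$. The resulting record is admissible and has $y_\sigma\ge-1$. Writing $[\cdot]^+$ for the positive part, we obtain

$$\sum_i[g_i]^+\le1+y_\sigma(x).$$

On the other hand,

$$[g_i]^+\ge\big[\chi(x^{P_i})-\chi(\bar x^{p_i})\big]^+-\big(y_\sigma(\bar x^{p_i})-\chi(\bar x^{p_i})\big).$$

The records $x^{P_i}$ and $\bar x^{p_i}$ lie in different confidential cells. Averaging over $\sigma$ gives $\mathrm E[g_i]^+\ge1/2-e(\bar x^{p_i})>1/3$. Hence $k_3\le3(1+e(x))$.

If $\theta>e(x)$, all tables are light and form one block, so $k_3=0$. Consequently

$$\mathrm E_\theta k_3\le3(1+e(x))\min\{1,6e(x)\}\le21e(x).$$

The expectation of (4) is at most $(18+12+42)\,e(x)$. □

**Proof of Proposition 1.** Each term of $Y_\theta(x)$ depends on $x$ only through one entry. The array $\hat C=\sum_xT(x)\,\mathrm E_\theta Y_\theta(x)$ is therefore the same for all consistent $T$. By Lemma 3 and (1), $\|\hat C-C(T)\|_1\le72W^*$ for each of them. The triangle inequality gives $D^*\le72W^*$. □

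## 4. Count Tables: Matchings and Alternating Cycles

The LP bounds on the number of odd records need not be attained by a database. We show that the integer bounds are matching problems, and that any gap between the two is itself evidence of variability. The tools are Tutte's (1954) reduction of factors to matchings and the alternating forests of Edmonds (1965). The cycles below play the part of the odd cycles in a fractional matching.

**A Network Formulation.** Replace each entry of count $n$ by $n$ copies, called *slots*. Let $\Gamma$ be the bipartite graph joining each slot to its junctions, one for each tree edge at its table. Junction $c$ has $n_c$ slots on each side. A *linkage* chooses a bijection between the two sides at every junction, and so divides the slots into $N$ records. The databases obtained in this way are exactly the consistent ones. Any two linkages are connected by swaps, since transpositions generate all permutations.

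Fix $\sigma$, and let $h$ be the least number of odd records in a consistent database. The *parity* of a slot, branch, or record is 1 if the signs of the confidential attributes assigned to its tables multiply to $-1$, and is 0 otherwise. For a slot $\rho$, let $\pi(\rho)$ be its parity if it belongs to table 0, and its parity plus 1 otherwise. All congruences below are modulo 2.

**Definition 3.** A coloring of the edges of $\Gamma$ by 0 and 1 is *balanced* if each junction $c$ has $n_c$ edges of each color. A slot $\rho$ is a *defect* if the sum of the colors at $\rho$ is not congruent to $\pi(\rho)$. A linkage is *compatible* with the coloring if linked edges have opposite colors.

**Observation 2.** Every balanced coloring has a compatible linkage, because the 1s on one side of a junction are as numerous as the 0s on the other. In each resulting record, the colors sum to $m$ and the values of $\pi$ sum to its parity plus $m$. A record is therefore odd exactly when it has an odd number of defects.

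Conversely, any linkage can be colored compatibly, from the leaves upward, so that only slots of table 0 are defects. Thus $h$ is the least number of defects in a balanced coloring.

**Proposition 2.** *For a decomposable design, a consistent database with the fewest, or the most, odd records can be found by one maximum matching in a graph with $O((m+1)N)$ vertices.*

**Proof.** Create a vertex for each edge of $\Gamma$. For each junction $c$, add $n_c$ *junction vertices*, each adjacent to the $2n_c$ vertices that represent its edges. For each slot $\rho$, form a clique on the vertices that represent its edges, with one extra vertex if $\deg\rho+\pi(\rho)$ is odd.

Start with a matching that covers the junction vertices, and augment it to a maximum matching, which still covers them. Give color 1 to the edges of $\Gamma$ matched to junction vertices. This coloring is balanced, and every balanced coloring arises from some matching in this way. The remaining part of a slot's clique has odd size exactly when the slot is a defect. A maximum matching therefore minimizes the number of defects, and Observation 2 supplies the database. For the most odd records, negate $\chi$. □

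**Proposition 3.** *For a decomposable design, $w^*(\sigma)\le w(\sigma)+4W$ for every $\sigma$. Hence $W^*\le5W$.*

**Proof.** Call a path or cycle of $\Gamma$ *alternating* if its two edges at each interior junction have opposite colors. Reversing the colors on an alternating cycle preserves balance and the set of defects. Reversing them on an alternating path between two slots preserves balance and changes the status of just those two slots. In a coloring with $h$ defects, therefore, no alternating path joins two defects.

Choose a balanced coloring with $h$ defects, together with vertex-disjoint alternating cycles $Z_1,\dots,Z_k$ that each contain a defect, so that $k$ is as large as possible. Each $Z_i$ contains exactly one defect $d_i$. Call the other $h-k$ defects *free*, and call the cycles and the free defects *anchors*. We have:

$(\ast)$ *No alternating path joins two different anchors.*

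Indeed, shorten such a path until it meets those two anchors only at its ends. Extend each end that lies on a cycle along that cycle to its defect. If the end is a junction, one of the two directions keeps the path alternating. The extended path would join two defects.

*Step 1: $k\le2W$.* Take a compatible linkage, and let $K_i$ be the set of records containing a slot of $Z_i$. Every path within a record is alternating. By $(\ast)$, the sets $K_i$ are disjoint and $d_i$ is the only defect in $K_i$. So $K_i$ has exactly one odd record.

Reverse the colors on $Z_i$. The coloring restricted to the slots of $K_i$ stays balanced, so those slots can be relinked compatibly among themselves. Again only the record containing $d_i$ is odd.

Let $(d_i,c)$ be an edge of $Z_i$. In both linkages, the branch of the odd record beyond $c$ has no defects. Summing colors over its slots shows that its parity is the color of $(d_i,c)$ plus a constant depending only on the tree. That color has changed, so the odd record has moved to a different confidential cell. The two linkages of $K_i$ thus have different views.

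A sequence of swaps between these two linkages must contain an effective swap. Stopping just before it, for every $i$, gives a consistent database with $k$ effective swaps on disjoint pairs of records. Under fresh signs, each of these swaps changes the number of odd records by $\pm2$ with probability $1/4$. Any subset of them can be performed, so $W\ge k/2$.

*Step 2: an alternating forest.* Let $F$ be a maximal forest in $\Gamma$ that has one tree rooted at each free defect and in which every path from a root is alternating. By $(\ast)$, $F$ avoids the cycles and has no defects other than its roots. By maximality, every junction adjacent to a slot of $F$ lies in $F$. For a junction $c$ in $F$, let $\alpha(c)$ be the color of the edge to its parent.

We claim that, for each junction $c$ in $F$, every edge $(c,\rho)$ of color $1-\alpha(c)$ belongs to $F$. Suppose that one does not. Maximality puts $\rho$ in $F$, and $(\ast)$ puts it in the same tree as $c$. The edge closes a cycle $Z$. Let $v$ be the vertex of $Z$ nearest the root. The cycle alternates at every junction other than $v$.

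If $v$ is a slot, reverse the colors on the path from the root to $v$. If $v$ is a junction, both its edges on $Z$ have color $1-\alpha(v)$; reverse the colors on the path from the root to a child of $v$ on $Z$. In either case $Z$ is now alternating and contains a defect. There are still $h$ defects, and the $Z_i$ are untouched. This contradicts the choice of $k$ and proves the claim.

Each junction $c$ of $F$ therefore has exactly $n_c$ children, and

$$\#\{\text{slots of }F\}-\sum_{c\in F}n_c=h-k.\tag{5}$$

Moreover, all edges at a slot $\rho$ of $F$ have the color $\alpha$ of their junction, except the edge to the parent of $\rho$. The roots are defects and the other slots are not. In both cases,

$$\sum_{c\text{ adjacent to }\rho}\alpha(c)\equiv\pi(\rho)+1.\tag{6}$$

*Step 3: the LP minimum is at least $h-k$.* Take an admissible record and choose a slot for each of its entries. Let $f$ be the number of these slots in $F$ minus the number of the record's junctions in $F$.

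If some chosen slot is outside $F$, assign to each chosen slot in $F$ the next junction on the record's path toward that outside slot. These junctions are distinct and lie in $F$, so $f\le0$. If all $m+1$ slots are in $F$, then $f=1$. Summing (6) over them counts every junction twice and gives $0\equiv(\text{parity}+m)+(m+1)$, so the record is odd. Thus $f$ never exceeds the indicator that the record is odd.

Given a consistent real-valued table, spread the mass of each record evenly over its choices of slots. Each slot receives mass 1 and each junction mass $n_c$. By (5), the total of $f$ is $h-k$. The mass of odd records is therefore at least $h-k\ge h-2W$.

The same argument for $-\chi$ bounds the gap at the maximum by $2W$. □

This completes the proof of Theorem 1.

## 5. The Audit and Its Consequences

**Algorithm PA (Parity Audit).**

1. Draw the signs $\sigma$.
2. Use Proposition 2 to find consistent databases with the fewest and the most odd records.
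3. Perform Steps 1 and 2 independently $\lceil3600\ln(1/\varepsilon)\rceil$ times. Return the pair whose views are farthest apart.

**Corollary 1.** *For a decomposable design and $0<\varepsilon<1$, Algorithm PA returns two consistent databases whose views are at distance at least $D/400$, with probability at least $1-\varepsilon$. It uses only the released tables, and its running time is polynomial in their size, $N$, and $\log(1/\varepsilon)$.*

**Proof.** Suppose $D>0$, and let $q=\Pr\{w\ge D/400\}$. Since $w\le D$, Theorem 1 gives $D/360\le D/400+qD$. Hence $q\ge1/3600$. □

**Pooling and Side Information.** Uncertainties in different subpopulations might be expected to cancel when their views are added. They can do so only by a constant factor.

**Corollary 2.** *Suppose that the tables of a decomposable design are released separately for several populations, with variabilities $D_1,\dots,D_g$. The sum of their confidential views has variability at least $(D_1+\dots+D_g)/360$.*

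**Proof.** For common signs $\sigma$, the widths add. The pooled variability is therefore at least $W_1+\dots+W_g$. □

Two distant solutions offer little protection in themselves, since one bit of outside knowledge can separate them. The next result shows that, when each individual has few records, two distant solutions imply exponentially many.

**Corollary 3.** *Let the design be decomposable and $D>0$. Suppose that some confidential attribute, such as Patient, has at most $B$ records in each category. A snooper receives $b$ further bits, given by an arbitrary function of the database. If the snooper's estimate is within distance $D/2880$ of the view for every consistent database, then $b\ge\gamma D/B$, where $\gamma>0$ is an absolute constant.*

**Proof.** For each message $j$ that occurs, choose the view $C_j$ of a consistent database producing it. Every consistent view $C$ then has $\|C-C_j\|_1\le D/720\le W/2$ for some $j$. As in §3, $W=\mathrm E\max_C\langle\chi,C-C_1\rangle$. Hence

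$$W/2\le\mathrm E\max_j\langle\chi,C_j-C_1\rangle.$$

Condition on all signs except those of the given attribute $s$. Each inner product takes the form $\sum_a\sigma_s(a)r_{ja}$, with $|r_{ja}|\le2B$ and $\sum_a|r_{ja}|\le2D$. Thus $\sum_ar_{ja}^2\le4BD$.

The expected maximum of $L$ random-sign sums whose coefficient vectors have squared length at most $v$ is at most $\sqrt{2v\ln L}$ (Massart 2000). Therefore $W^2/4\le8BD\,b\ln2$. Now use $W\ge D/360$. □

**Two Linked Tables.** Let $[a_{ij}]$ be the Patient-Doctor table and $[b_{jk}]$ the Doctor-Treatment table, and let doctor $j$ have $n_j$ visits. For the Patient-Treatment view, the signs merge the patients into two groups and the treatments into two groups. Then $w(\sigma)$ is twice the MCA width of a cell of the merged $2\times2$ view. In this case both the constant and the computation are simpler.

**Proposition 4.** *In this two-table setting, let*

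$$R=\sum_jR_j,\qquad R_j=\min\Big\{n_j,\ 2\big(n_j-\max_ia_{ij}\big),\ 2\big(n_j-\max_kb_{jk}\big)\Big\}.$$

*Then $R/4\le W\le D\le R$.*

**Proof.** Widths add over doctors and variability is subadditive, so consider one doctor $j$. The distance between two of its tables is at most $n_j$. The rows other than a largest one contribute at most $2(n_j-\max_ia_{ij})$ to their $\ell_1$ difference. The largest row contributes no more than the others together, because column totals are fixed. With the same argument for columns, this gives $D\le R$.

If $a$ visits have a positive patient sign and $b$ have a positive treatment sign, the width is $2\min\{a,n_j-a,b,n_j-b\}$. Doubling all counts doubles both this width and $R_j$, so assume $R_j$ is even. There are $R_j/2$ disjoint pairs of visits with different patients, and as many with different treatments. Combining them gives a consistent database with $R_j/2$ disjoint effective swaps. As in Step 1 of Proposition 3, the expected width is at least $R_j/4$. □

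In the 44-visit example of Chowdhury et al. (1999, Figure 2), $R=14+2+10=26$. Their bounds $(7,20)$ for patient P1 and treatment T2 give a parity width of 26. So $D=26$ exactly.

## 6. Limits of Efficient Auditing

Some constant loss is unavoidable, even for two tables.

**Proposition 5.** *In the two-table setting, it is NP-hard to approximate $D$ within any constant factor below $17/16$.*

**Proof.** Given a graph, take its vertices as patients and its edges as doctors. Each doctor sees its two endpoints once and gives each of two treatments once. Consistent databases correspond to orientations, with the head of each edge receiving the first treatment.

If two orientations have in-degrees $d_i$ and $d'_i$, their distance is $\sum_i|d_i-d_i'|$. This is the maximum of $\sum_i\tau_i(d_i-d_i')$ over signs $\tau$. For fixed $\tau$, the maximum over pairs of orientations is the sum of $|\tau_i-\tau_{i'}|$ over the edges. Hence $D$ is twice the size of a maximum cut, which is NP-hard to approximate within any constant factor below $17/16$ (Håstad 2001). □

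**Theorem 2.** *Fix a design that is not decomposable, and let $S=V$. As the category sets and the database vary:*

(a) *the ratio $D/W$ is unbounded;*

(b) *it is NP-hard to decide whether $D>0$, even when the database is given as a list of records.*

**Proof.** First let the design consist of the three two-way margins of a three-way table.

For (a), take the records $(0,j,j)$ and $(1,j,j+1)$, with $j$ ranging modulo $n\ge2$. The margin on the last two attributes is a bipartite cycle of length $2n$. The other margins force the first attribute to alternate around it. There are exactly two consistent databases, both 0–1 tables, and $D=2n$. Their difference $G$ has $2D$ nonzero cells, each $\pm1$. By pairwise independence,

$$W=\tfrac12\mathrm E|\langle\chi,G\rangle|\le\tfrac12\sqrt{2D}.\tag{7}$$

For (b), Colbourn et al. (1984) proved that it is NP-complete to decide whether a partial Latin square has a second completion when one completion is given. Form a record (row, column, symbol) from the given completion for each initially empty position. The consistent databases are 0–1 tables and correspond exactly to the completions.

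Now take any design that is not decomposable. There is a set $U$ of $\ell\ge3$ attributes on which the maximal sets among the $V_t\cap U$ are either the edges of an $\ell$-cycle or all the $(\ell-1)$-subsets of $U$ (Beeri et al. 1983; Atserias and Kolaitis 2020, Theorem 1 and Lemma 3). Give each attribute outside $U$ a single category. We extend the three-way instances to $U$ by constructions of the kind that Atserias and Kolaitis use for consistency testing.

For a cycle, replace the third attribute by $\ell-2$ consecutive copies. The tables between copies are diagonal and force them to agree.

For the $(\ell-1)$-subsets, add binary attributes one at a time, replacing a 0–1 table $T$ by the table with layers $T$ and $\mathbf1-T$. The margin omitting the new attribute consists of ones, so every consistent database has complementary 0–1 layers. The other margins prescribe exactly the old margins of the first layer.

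Both constructions take polynomial time and give a bijection between consistent databases. They keep all cells in $\{0,1\}$ and do not decrease distances. Thus (7) and the reduction carry over. □

## 7. The Relative Merits of Cell and Parity Audits

The two audits answer different questions. Cell bounds identify particular facts that are disclosed. The parity audit measures how much of the view as a whole remains undetermined. High variability is compatible with the exposure of some individuals, and the example in §1 shows that low variability is compatible with the absence of any disclosed cell. An administrator needs both kinds of information.

The lower bound from Algorithm PA comes with two explicit databases and can be checked directly. The upper bound carries a large constant, which we have not tried to optimize. The best constant in $D\le KW$ lies between 4 and 360: a single doctor with two visits, two patients, and two treatments has $D=2$ and $W=1/2$. Our results assume exact marginals and do not cover tables masked by suppression, rounding, or noise.

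## 8. Conclusions

For exactly released tables with a decomposable design, the tight bounds on a random parity count determine the solution variability of any confidential view to within an absolute constant. The integer and LP notions of variability agree to within a constant, and a randomized polynomial-time audit approximates both. Theorems 1 and 2 together show that the decomposable designs are precisely those for which the parity audit has a constant guarantee for every view.

Future work could determine the best constant, and could identify forms of masking under which a comparable audit is possible.
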